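\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}[1]{\mathrm{pa}_{#1}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\sparse}{sparse}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Identifying Tree Linear Cascades Using One Edge Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landolfi and Lall showed that the tree of a tree linear cascade is the unique maximum spanning tree for the squared correlations of its variables.
We give a short, self-contained proof, consisting of one covariance identity and one edge exchange.
It uses no path formula, no spanning tree algorithm and no induction on the tree.
Uniqueness requires nonzero edge coefficients, a condition left implicit in the original statement.
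The same proof finds all the maximum spanning trees when some coefficients vanish.
\end{abstract}

\section{Introduction}
\label{section:introduction}

In many engineering and scientific problems, one measures several variables and wants to know which of them act directly on which others.
A structural equation model records these relations in a graph.
When the equations are linear and the graph is a tree, pairwise correlations suffice to recover it.
This paper gives an elementary explanation.

\paragraph{Tree Linear Cascades}
In a tree linear cascade, the variables sit on a rooted tree, and each nonroot variable is a multiple of its parent plus an error.
The errors are only required to be uncorrelated, with zero mean and positive variance.
The main theorem of Landolfi and Lall \cite[Theorem~1]{landolfi} identifies the tree as the unique maximum spanning tree for the squared correlations.
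Their proof rests on ten lemmas, which compute the covariance matrix entry by entry and follow the steps of Kruskal's algorithm.

\paragraph{One Edge Exchange}
Neither task is necessary.
Number the vertices so that parents precede children.
If $j < i$ and $k$ is the parent of $i$, the equation for the $i$th variable shows that the squared correlations satisfy $W_{ij} = W_{ik}W_{kj}$.
So an edge of positive weight outside the true tree is the strictly lightest side of a triangle.
Any spanning tree which uses it is improved by trading it for one of the other two sides.

\paragraph{Contributions}
We contribute this proof (Theorem~\ref{theorem:mst}).
Its two ingredients are classical, and we credit them below.
The saving comes from applying each only once, at the later endpoint of a wrong edge.
The replacement edge need not belong to the true tree, so we never have to follow a path in that tree.
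The argument also determines exactly when uniqueness holds.

\paragraph{Outline}
Section~\ref{section:related} compares the proof with earlier ones.
Section~\ref{section:cascades} contains the theorem and its entire proof.
Section~\ref{section:regression} records the consequence for cascade regression, and Section~\ref{section:conclusion} concludes.

\subsection{Notation and preliminaries}

All graphs have vertex set $\set{1,\dots,d}$, and we identify a graph with its set of edges.
In a tree $T$ with root $r$, the \emph{parent} $\pa{i}$ of a vertex $i \neq r$ is its neighbor in the direction of $r$.
Given a symmetric matrix $W$, the \emph{weight} of an edge set $S$ is $W(S) = \sum_{\set{i,j} \in S} W_{ij}$.
A \emph{maximum spanning tree} for $W$ has the largest weight among all trees on $\set{1,\dots,d}$.

We use two facts about matrices.
A lower triangular matrix with unit diagonal has a lower triangular inverse, and a positive definite matrix has positive principal minors.

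\section{Related Work}
\label{section:related}

Chow and Liu \cite{chow} fit tree distributions by a maximum spanning tree for mutual information.
Rebane and Pearl \cite{rebane} showed that this method recovers the skeleton of a nondegenerate discrete polytree, in which a vertex may have several parents.
They compare a nonadjacent pair with every edge on the path joining it, and then follow the greedy algorithm.
They also note that a true skeleton still has maximum weight in degenerate cases.

For linear models, the shortest earlier route we know starts from Wright's formula \cite{wright}, which expresses a correlation as a product along a path.
Lou, Hu and Li \cite{lou} and Tramontano, Monod and Drton \cite{tramontano} use it for polytrees.
They assume independent errors, but the formula involves only second moments.
One finishes with a general result on spanning trees, such as the correctness of Kruskal's algorithm \cite{kruskal} or, in \cite{lou}, a lemma of Bresler and Karzand \cite{bresler} which pairs edges of two trees.
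The work of this route lies in the two quoted results.
Our proof needs neither.
It keeps only Wright's one-step recursion, from which the path formula would follow by a further induction.

Two earlier proofs are closest to ours.
Landolfi and Lall \cite[Lemma~5]{landolfi} already reduce the theorem to an inequality on triangles.
They require it from both ends of each nonadjacent pair, and pass from it to the tree by Kruskal's algorithm.
They verify it in seven lemmas, using path products and three cases of ancestry.
Materassi and Innocenti \cite{materassi} treat cascades of stochastic processes.
They observe that an error is uncorrelated with the variables outside its subtree, as we do.
They then derive coherence inequalities from path expansions and induct on the number of vertices, exchanging an edge at a leaf in the inductive step.

The exchange we use is the triangle case of the cycle rule for spanning trees.
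It is familiar from Toussaint's theorem that a minimum spanning tree lies in the relative neighbourhood graph \cite{toussaint}.

\section{Tree linear cascades}
\label{section:cascades}

We recall the model of \cite{landolfi}, settle a point about its coefficients, and prove the theorem.

\subsection{Definition}

Fix a tree $T$ with root $r$.
Write $\sparse(T,r)$ for the set of matrices in $\R^{d \times d}$ which vanish outside the positions $(i, \pa{i})$, $i \neq r$.
Take $A \in \sparse(T,r)$ and a random vector $e$ in $\R^d$ whose components are uncorrelated, with zero means and finite positive variances.
The solution $x$ of
\begin{equation}
  x = Ax + e
  \label{equation:cascade}
\end{equation}
is the \emph{tree linear cascade} on $e$ with respect to $A$.
We call an edge $\set{i, \pa{i}}$ of $T$ \emph{active} if $A_{i\pa{i}} \neq 0$.

\subsection{Inactive edges are not identifiable}

Theorem~1 of \cite{landolfi} must be read as assuming that every edge is active.
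This agrees with the prose there, which gives $A$ the sparsity pattern of the rooted tree, although the displayed definition permits zeros.
Without the assumption the statement is false.
If $A = 0$ and $d \geq 3$, distinct variables are uncorrelated and all spanning trees tie.
(The assumption enters the original proof in the strict inequalities of \cite[Lemma~12]{landolfi}.)
We allow arbitrary $A \in \sparse(T,r)$, so that both situations are covered.

\subsection{Identifying the tree}

The last sentence of the following statement is the theorem of Landolfi and Lall.

\begin{theorem}
  \label{theorem:mst}
  Suppose $x$ is a tree linear cascade with respect to $A \in \sparse(T,r)$, with $\E(x_i^2) = 1$ for all $i$.
  Put $W_{ij} = (\E(x_ix_j))^2$.
  The maximum spanning trees for $W$ are exactly the spanning trees which contain every active edge of $T$.
  In particular, if all edges of $T$ are active, then $T$ is the unique maximum spanning tree.
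\end{theorem}

\begin{proof}
  \emph{The identity.}
  Number the vertices so that parents precede children.
  Then $I - A$ is lower triangular with unit diagonal.
  So $x = (I-A)^{-1}e$ has zero mean and positive definite covariance $C$, and $x_j$ is a linear combination of $e_1, \dots, e_j$.
  For $i \neq j$, the number $1 - W_{ij}$ is a principal minor of $C$, so $W_{ij} < 1$.

  Let $j < i$ and $k = \pa{i}$.
  Multiply $x_i = A_{ik}x_k + e_i$ by $x_j$ and take expectations.
  Since $\E(e_ix_j) = 0$, we get $C_{ij} = A_{ik}C_{kj}$.
  The case $j = k$ gives $C_{ik} = A_{ik}$, and therefore
  \begin{equation}
    W_{ij} = W_{ik}W_{kj}.
    \label{equation:triangle}
  \end{equation}

  \emph{The exchange.}
  Let $S$ be a maximum spanning tree.
  Suppose it has an edge $\set{i,j} \notin T$ with $j < i$ and $W_{ij} > 0$.
  Then $k = \pa{i}$ differs from $i$ and $j$, so both factors in \eqref{equation:triangle} lie in $(0,1)$, and both exceed $W_{ij}$.
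  Deleting $\set{i,j}$ splits $S$ into two components.
  Rejoin them by $\set{k,j}$ if $k$ is in the component of $i$, and by $\set{i,k}$ otherwise.
  The result is a heavier spanning tree, a contradiction.

  So every edge of $S$ with positive weight lies in $T$.
  Since $W_{i\pa{i}} = A_{i\pa{i}}^2$, the edges of $T$ with positive weight are the active ones.
  If $S$ omitted one of them, it would be lighter than $T$.
  Thus $S$ contains them all, and their total weight is $W(S)$.
  Conversely, any spanning tree containing them weighs at least $W(S)$, and so is maximum.
\end{proof}

The condition for uniqueness is sharp.
If $d \geq 3$ and we delete an inactive edge from $T$, some other edge rejoins the two components, and this gives a second maximum spanning tree.
If $d \leq 2$, there is only one spanning tree.

The normalization loses nothing.
For a general cascade, let $\Lambda$ be the diagonal matrix of standard deviations of $x$, which are positive.
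Then $\Lambda^{-1}x$ is a cascade on $\Lambda^{-1}e$ with respect to $\Lambda^{-1}A\Lambda$.
It has unit variances, and the same correlations and active edges as $x$.

\section{Simultaneous cascade regression}
\label{section:regression}

Landolfi and Lall apply their theorem to the problem of fitting a tree and its coefficients together.
For completeness we include this application, using their calculation \cite[Section~IV]{landolfi}.
As in that calculation, the loss is the mean squared error.
Call a tree $S$ an \emph{optimal cascade tree} of $x$ if it attains the minimum of $\E\norm{Bx - x}^2$ over all rooted trees $(S,s)$ and all $B \in \sparse(S,s)$.

\begin{corollary}
  For $x$ as in Theorem~\ref{theorem:mst}, the optimal cascade trees are those which contain every active edge of $T$.
  If all edges are active, $T$ is the only one.
\end{corollary}

\begin{proof}
  Take parents in $(S,s)$ and complete the square in each coordinate to get
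  \[
    \E\norm{Bx - x}^2
    = d - W(S) + \sum_{i \neq s} (B_{i\pa{i}} - C_{i\pa{i}})^2 .
  \]
  The minimum over $B$ is $d - W(S)$, so the optimal cascade trees are the maximum spanning trees.
  Now apply Theorem~\ref{theorem:mst}.
\end{proof}

The displayed identity holds for any random vector with zero means and unit variances, and in that generality it gives \cite[Theorem~2]{landolfi}.

\section{Conclusion}
\label{section:conclusion}

The maximum spanning tree property of a tree linear cascade is local.
One row of Equation~\eqref{equation:cascade} places a wrong edge of positive weight in a triangle with two heavier sides, and one exchange rules that edge out.

\paragraph{Limitations and future work}
Equation~\eqref{equation:triangle} uses the exact correlations and the fact that each nonroot vertex has one parent.
We have not treated polytrees or sampling error, for which see \cite{lou,tramontano}.
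It would be interesting to know whether a local argument also shortens those analyses.

\end{document}
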